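\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\graph}{\mathrm{graph}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trace}{\mathrm{trace}}

\title{\LARGE\bfseries The computational complexity of invariant subspace identification for black-box switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much computation is needed to identify an invariant subspace of an $n$-dimensional switched linear system from polynomially many noisy one-step trajectories.
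Exhaustive search over subspaces succeeds in time $2^{O(n^2\log n)}$.
We prove that, under the randomized exponential time hypothesis, no algorithm succeeds in time $2^{O(n^{2-c})}$, for any $c>0$.
This holds for two modes, even if a subspace of any dimension is accepted and it need only be invariant up to an inverse-polynomial error.
With exponentially many samples, a quadratic Lyapunov method lowers the total time to $2^{O(n\log n)}$, but no number of samples lowers it to $2^{o(\sqrt n)}$.
Hence, the curse of dimensionality can be moved from the data to the computation, but it cannot be removed.
The proof stores almost $n^2$ Boolean variables in a single nearly invariant subspace.
We give consequences for consensus and for the distance to unreachability.
\end{abstract}

\section{Introduction}\label{sec-intro}

A central hope of data-driven control is that a property of a system can be learned at a lower cost than a model.
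For switched linear systems, this program has mostly concerned stability \cite{kenanian,vuille}.
Berger, Jungers and Wang \cite{bjw} extended it to invariant subspaces, which reveal decoupled dynamics and make model reduction possible.
From random one-step trajectories, they compute a degenerate quadratic Lyapunov function, and they bound the extent to which its kernel fails to be invariant.

Their guarantee is expensive.
An error $\epsilon$ in dimension $n$ calls for about $\epsilon^{-(n-1)}$ samples, and their example with $n=8$ uses more than $2\cdot10^8$.
They name this curse of dimensionality as a target for further work.
There are reasons to expect that it can be removed.
For exactly known rational matrices, the existence of an invariant subspace can be decided in (randomized) polynomial time \cite{friedl,eberly}.
For doubly stochastic tuples of matrices, a Cheeger inequality finds nearly invariant subspaces \cite{hastings}.
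For a single mode, the related distance to uncontrollability can be estimated in polynomial time \cite{gu}.

In this paper, we show that the curse belongs to the problem, under standard complexity hypotheses.
A simple moment estimator shows that polynomially many samples contain enough information, which can be extracted by trying all subspaces.
Our main result is that this search is essentially optimal: the time needed is $2^{n^{2-o(1)}}$.
This is much more than the $2^{O(n\log n)}$ needed to enumerate all state vectors on a fine grid.
We also give a Lyapunov method with total time $2^{O(n\log n)}$.
Thus, collecting exponentially many samples, as in \cite{bjw}, is asymptotically faster than any method that collects polynomially many.
Trade-offs of this kind are known in learning theory \cite{daniely}.

Our approach has three ingredients.
The first is a system in which an imperceptible perturbation selects an arbitrary subspace of prescribed dimension.
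It turns the search for \emph{any} nearly invariant subspace into the search for a point of a quiver Grassmannian.
Reineke \cite{reineke} showed that these varieties can encode arbitrary polynomial equations.
However, his encoding spends at least one dimension per variable, so it cannot give a bound above $2^{O(n)}$.
The second ingredient packs $k^{2-o(1)}$ scalar constraints into one quadratic equation in a $k\times k$ matrix.
It uses the sphere geometry of Behrend \cite{behrend}, as in the Ruzsa--Szemer\'edi graphs of \cite{rs,ams}, and Bene\v{s} routing \cite{benes}.
The fact that a matrix product contains so many independent scalar products goes back to Strassen \cite{strassen}.
The third ingredient forces an unknown subspace to be the graph of a matrix, at the price of a constant factor in the dimension.
It uses random matrices that act as robust rank condensers, in the spirit of \cite{forbes}.
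We are not aware of an earlier hardness result for nearly invariant subspaces of unrestricted dimension.

\emph{Outline.}
Section~\ref{sec-main} states the problem and the intermediate results, which are combined in Subsection~\ref{ssec-main}.
Section~\ref{sec-app} treats consensus and reachability.
The longer proofs are in the Appendix.

\emph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $X\circ Y$ for the entrywise product.
An \emph{isometry} is a matrix with orthonormal columns, and $\graph(Z)$ is the subspace of all pairs $(x,Zx)$.
Projectors are orthogonal.
A \emph{formula} is a Boolean formula in conjunctive normal form with three literals per clause.
The exponents $c_\star,\gamma_0,\gamma_1,\ldots$ are absolute constants.
Constants in $O(\cdot)$ may depend on the fixed parameters $h$ and $\ell$ introduced below.

\section{Problem setting and main result}\label{sec-main}

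\subsection{Switched linear systems and nearly invariant subspaces}

Consider the system
\begin{equation}\label{eq-system}
\xi(t+1)=A_{\sigma(t)}\xi(t),\quad \sigma(t)\in\{1,\ldots,Q\},
\end{equation}
where $A_q\in\R^{n\times n}$ and $\|A_q\|\leq1$ for all $q$.

\begin{definition}
Let $\calU\subseteq\R^n$ be a subspace with projector $\Pi$.
Its \emph{leak} is
\[
\leak(\calU)=\max_q\|(I-\Pi)A_q\Pi\|.
\]
We let $\Delta(A)$ be the smallest leak of a non-trivial subspace, that is, one different from $\{0\}$ and $\R^n$.
The system is \emph{reducible} if $\Delta(A)=0$.
\end{definition}

The leak is the largest norm of the lower-left blocks $A_q^{(21)}$ in the near block-triangularization of \cite{bjw}.
Thus, $\Delta(A)$ is the distance to the nearest tuple with a common invariant subspace.

The data consist of $N$ independent pairs $(x_i,y_i)$, where
\begin{equation}\label{eq-data}
y_i=A_{q_i}x_i+\nu w_i.
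\end{equation}
Here, $x_i$ is uniform on the unit sphere, the hidden mode $q_i$ is uniform, and $w_i$ is a standard Gaussian vector, all independent.
The noise level $\nu\in[0,1]$ is known.
This is the model of \cite{bjw}, with measurement noise as in \cite{vuille}.

\begin{definition}
An \emph{$\epsilon$-identifier} is a randomized algorithm that, given data from any reducible system, returns with probability at least $2/3$ a rational basis of a non-trivial subspace with leak at most $\epsilon$.
\end{definition}

Time is counted in bit operations, including one step per digit of the data that is read.
We use the randomized exponential time hypothesis (rETH) in the following form, which is equivalent to the usual one by the sparsification lemma \cite{ipz}: no bounded-error algorithm decides the satisfiability of formulas with $M$ clauses in time $2^{o(M)}$.

\subsection{Quadratic Lyapunov approach}

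We begin with the algorithms.
They use the data only through an estimate of the Lyapunov operator
\[
\Phi(P)=\frac1Q\sum_{q=1}^QA_q^\top PA_q .
\]
A \emph{$\delta$-estimate} is a rational linear map $\hat\Phi$ on symmetric matrices such that $\|\hat\Phi(P)-\Phi(P)\|\leq\delta\|P\|_F$ for all $P$.

\begin{theorem}\label{thm-algo}
A $\delta$-estimate can be computed, with probability $0.9$, from $O(n^6/\delta^2)$ samples.
Given $\epsilon\in(0,1)$ and a $\delta$-estimate for a reducible system, a non-trivial subspace with leak at most $\epsilon$ can be computed
\begin{enumerate}
\item in time $(nQ/\epsilon)^{O(n^2)}$, if $\delta\leq\epsilon^2/(4Qn^2)$;
\item in time polynomial in $n$ and $\log(Q/\epsilon)$, if $\delta\leq(\epsilon/(2Q))^{\gamma_0n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app-algo}.
\end{proof}

\subsection{Diagrams of subspaces}

The lower bounds go through a problem with several subspaces, whose dimensions are prescribed.

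\begin{definition}
A \emph{diagram} $\calD$ consists of finitely many nodes and arrows.
A node $v$ has a \emph{type} $(r_v,s_v)$ and a nonzero space $V_v=\R^{r_v}\times\R^{s_v}$.
An arrow is a rational matrix $T:V_u\to V_v$ with $\|T\|\leq1$; loops and parallel arrows are allowed.
The \emph{size} $|\calD|$ is the sum of the dimensions of the nodes and of the targets of the arrows.

A \emph{$\theta$-solution} is a family of subspaces $\calU_v\subseteq V_v$, with $\dim\calU_v=r_v$, whose projectors satisfy $\|(I-\Pi_v)T\Pi_u\|\leq\theta$ for every arrow $T:V_u\to V_v$.
It is \emph{bounded} if $\calU_v=\graph(Z_v)$ with $\|Z_v\|\leq1$ for every $v$.
\end{definition}

A node with $r_v=0$ is called a \emph{zero node}.
An arrow into it imposes a linear equation on its source.

The next theorem shows that the dimensions can be enforced by the dynamics itself.

\begin{theorem}\label{thm-compile}
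Given a diagram $\calD$ and an integer $L\geq1$ in unary, one can compute in polynomial time a system \eqref{eq-system} with $Q=2$ and $|\calD|\leq n\leq6L|\calD|$ such that:
\begin{enumerate}
\item if $\calD$ has a bounded $\theta$-solution, then $\Delta(A)\leq\max\{\theta,2^{-L}\}$;
\item if $\Delta(A)\leq1/(10n^4)$, then $\calD$ has a $10n^3\Delta(A)$-solution.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app-compile}.
\end{proof}

The idea is to pass the known subspace $\graph(0)$ through $L$ invertible maps, each of which doubles the slope.
The dimension cannot change along the way, while a perturbation of size $2^{-L}$ at the start produces any bounded graph at the end.
A first encoding of satisfiability is now easy.

\begin{proposition}\label{pro-linear}
There is $\theta_0>0$ such that a formula with $M$ clauses can be turned, in polynomial time, into a diagram of size $\Theta(M)$ with the following properties.
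It has a bounded $0$-solution if the formula is satisfiable, and no $\theta_0$-solution otherwise.
\end{proposition}

\begin{proof}
Each variable gets a node of type $(1,1)$ with the loop $(x,y)\mapsto(y,x)$.
In a $\theta$-solution, its line is within $O(\theta)$ of $\graph(z)$ for some $z\in\{-1,1\}$, which we read as a truth value.

Each clause gets a node of type $(2,1)$.
Let $f_1=(1,0,0)$, $f_2=(0,1,0)$ and $f_3=\frac12(1,1,1)$.
If $t_j\in\{-1,1\}$ is the value that makes the $j$th literal true, add the arrow $(x,y)\mapsto\frac12(x-t_jy)f_j$ from its variable to the clause.
The image of $\graph(z)$ is zero if the literal is true, and is spanned by $f_j$ otherwise.
Any two of the $f_j$ span the graph of a matrix of norm at most $1$.
No plane is close to all three, since they are linearly independent.
\end{proof}

\subsection{Encoding quadratically many variables}

Proposition~\ref{pro-linear} stores $O(1)$ bits per dimension.
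To store more, we place the variables in the entries of a matrix.
Diagrams give access to matrix products but not to individual entries, so we need the following result.

\begin{theorem}\label{thm-equation}
Fix an integer $h\geq7$.
A formula with $M$ clauses, $M$ large, can be turned in polynomial time into an expression
\begin{equation}\label{eq-F}
F(X)=F_0+\sum_{i=1}^w\big(B_iXC_i+B_i'XD_iXC_i\big)
\end{equation}
in $X\in\R^{k\times k}$, with $k\geq\sqrt M$ and $kw=O(M^{1/2+3/h})$.
Its coefficients are rational $k\times k$ matrices with $\|C_i\|,\|D_i\|\leq1$ and $\|F_0\|+\sum_i(\|B_i\|+\|B_i'\|)\leq1$.
Moreover:
\begin{enumerate}
\item if the formula is satisfiable, then $F(X)=0$ for some $X$ with $\|X\|\leq1/M$;
\item otherwise, $\|F(X)\|\geq(M(1+\|X\|))^{-\gamma_1}$ for all $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app-equation}.
\end{proof}

A diagram can impose $F(X)=0$ on $\graph(X)$.
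The difficulty is that a solution may use a subspace that is not a graph.
Such a subspace behaves like a matrix with an infinite part, possibly of rank one, and need not yield a solution of the equation.
Exact constraints that accept all graphs of small matrices cannot exclude it, since these graphs are Zariski dense in the Grassmannian.
Approximate constraints can.

\begin{theorem}\label{thm-graph}
Fix an integer $\ell\geq2$.
Given $k$, one can sample in time polynomial in $k$ a diagram of size $O(k)$, with a node $\star$ of type $(2k,2k)$, such that the following holds with probability $1-o(1)$ as $k\to\infty$:
\begin{enumerate}
\item for every $X\in\R^{k\times k}$ with $\|X\|\leq\frac12$, there is a bounded $\|X\|^\ell$-solution with $\calU_\star=\graph(\diag(X,W))$, where $\|W\|\leq\|X\|$;
\item in every $k^{-\gamma_2}$-solution, $\calU_\star=\graph(Z)$ for some $Z$ with $\|Z\|\leq k^{\gamma_2}$.
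\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app-graph}.
\end{proof}

It is essential that $\gamma_2$ does not depend on $\ell$.
Combining these results gives hardness for systems whose matrices are known.

\begin{theorem}\label{thm-gap}
There is $\gamma_3\geq5$ such that the following holds for formulas with $M$ clauses, $M$ large.
\begin{enumerate}
\item Fix $h\geq7$ and $\ell\geq2$.
A two-mode system with $\sqrt M\leq n=O(M^{1/2+3/h}\log M)$ can be sampled in polynomial time such that, with probability $1-o(1)$, $\Delta(A)\leq n^{-\ell}$ if the formula is satisfiable and $\Delta(A)>n^{-\gamma_3}$ otherwise.
\item For every $L\geq1$, a two-mode system with $M\leq n=O(LM)$ can be computed in time polynomial in $LM$ such that $\Delta(A)\leq2^{-L}$ if the formula is satisfiable and $\Delta(A)>n^{-5}$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app-gap}.
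\end{proof}

Let $c\in(0,1)$ and take $L=M^{\lceil2/c\rceil}$, so that $n^{1-c}=o(L)$.
It follows that it is NP-hard to distinguish $\Delta(A)\leq2^{-n^{1-c}}$ from $\Delta(A)>n^{-5}$.
By Theorem~\ref{thm-algo}, applied to the nearest reducible system, the problem is polynomial if $n^{1-c}$ is replaced by a large multiple of $n\log n$.

\subsection{Main result}\label{ssec-main}

We can now return to black-box systems.

\begin{theorem}[Main result]\label{thm-main}
There is an absolute constant $c_\star$ such that the following holds for $Q=2$ and $\epsilon=n^{-c_\star}$.
Let $a\geq1$ be an integer and let $c\in(0,1)$.
\begin{enumerate}
\item For every $\nu\leq1$, there is an $\epsilon$-identifier with $n^{O(1)}$ samples and time $2^{O(n^2\log n)}$.
There is another one with $2^{O(n\log n)}$ samples and time.
\item Under rETH, no $\epsilon$-identifier with $n^a$ samples runs in time $2^{O(n^{2-c})}$, even if $\nu=n^{-a}$.
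\item Under rETH, no $\epsilon$-identifier with any number of samples runs in time $2^{o(\sqrt n)}$, even if $\nu=n^{-a}$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no $\epsilon$-identifier runs in time $n^{O(1)}$, even if $\nu=2^{-\lceil n^{1-c}\rceil}$.
\end{enumerate}
The lower bounds remain valid if the identifier chooses the unit vectors $x_i$ and the modes $q_i$ adaptively.
\end{theorem}

\begin{proof}
Item 1 follows from Theorem~\ref{thm-algo}.
For the others, let $c_\star=\lceil\gamma_3\rceil+1$ and suppose that the identifier exists.
Given a formula, build a system $A$ by Theorem~\ref{thm-gap}.
Run the identifier, within its time bound, on data simulated from $A$.
The digits that it reads can be simulated with polynomial overhead, up to $o(1)$ in total variation.
Accept if it returns a non-trivial subspace whose leak for $A$ is at most $2\epsilon$.
This can be checked in rational arithmetic.

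If $\Delta(A)>n^{-\gamma_3}$, we never accept.
Suppose instead that $\Delta(A)\leq\delta$, with optimal projector $\Pi$, and let
\[
A_q'=\frac{A_q-(I-\Pi)A_q\Pi}{1+\delta}.
\]
This system is reducible, $\|A_q'\|\leq1$ and $\|A_q'-A_q\|\leq2\delta$.
By the chain rule, the Kullback--Leibler divergence between the data of $A$ and of $A'$ is at most $2N\delta^2/\nu^2$, also under adaptive sampling.
By Pinsker's inequality, their total variation distance is at most $\sqrt N\delta/\nu$.
A subspace with leak $\epsilon$ for $A'$ has leak at most $\epsilon+2\delta$ for $A$.
Hence, we accept with probability at least $2/3-o(1)$, provided that
\begin{equation}\label{eq-need}
2\delta\leq\epsilon\quad\text{and}\quad\sqrt N\delta/\nu=o(1).
\end{equation}

For item 2, use the first part of Theorem~\ref{thm-gap} with $\ell=2a+c_\star+1$ and $h>12/c$.
Then \eqref{eq-need} holds and $n^{2-c}=o(M)$, which contradicts rETH.
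For item 3, use the second part with $L=M$.
Then $\sqrt n=O(M)$, so the time and the number of samples read are $2^{o(M)}$, and \eqref{eq-need} holds.
For item 4, use the second part with $L=M^{\lceil2/c\rceil}$.
Again \eqref{eq-need} holds, and satisfiability is decided in polynomial time with one-sided error.
\end{proof}

Items 1 and 2 show that $2$ is the optimal exponent of $n$ in the logarithm of the running time, when the number of samples is polynomial.
The theorem has the following limitations:
\begin{itemize}
\item The lower bounds need $\nu>0$, although $\nu$ can be extremely small.
They say nothing about noiseless data of unlimited precision.
\item The accuracy is inverse-polynomial in $n$.
We have not optimized $c_\star$, and we do not treat constant accuracy.
\item If the number of samples is unrestricted, a gap remains between $2^{\Omega(\sqrt n)}$ and $2^{O(n\log n)}$.
\end{itemize}

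\section{Application to consensus and reachability}\label{sec-app}

\subsection{Consensus over a switching hidden network}

Both applications in \cite{bjw} look for vectors fixed by every mode.
This special case is easy.
Indeed, with $\bar A=n\,\mathbb{E}[y_ix_i^\top]$,
\[
\frac1Q\sum_q\|A_qu-u\|^2=u^\top\big(\Phi(I)-\bar A-\bar A^\top+I\big)u .
\]
Thus, nearly fixed vectors are obtained from polynomially many samples and one symmetric eigenvalue problem.
The other invariant subspaces of a weighted network describe patterns of disagreement that the dynamics preserves.
Finding those is hard.

\begin{corollary}
After $c_\star$ is increased by $2$, items 2--4 of Theorem~\ref{thm-main} hold for the following task.
The two modes are doubly stochastic with positive entries, and they share an invariant subspace strictly between $\{0\}$ and $\mathbf1^\perp$.
One must return a subspace strictly between $\{0\}$ and $\mathbf1^\perp$ with leak at most $\epsilon$.
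\end{corollary}

\begin{proof}
Let $E\in\R^{(n+1)\times n}$ be an isometry onto $\mathbf1^\perp$, and let
\[
W_q=\tfrac1{n+1}\big(\mathbf1\mathbf1^\top+\tfrac12EA_qE^\top\big).
\]
These matrices are positive and doubly stochastic.
The leak of $E\calU$ for $W$ is $\leak(\calU)/(2n+2)$, and the map $A\mapsto W$ does not increase distances.
Hence, the proof of Theorem~\ref{thm-main} applies with data simulated from $W$.
\end{proof}

\subsection{Distance to unreachability}

Consider $\xi(t+1)=A_{\sigma(t)}\xi(t)+bu(t)$, with a scalar input $u$.
Call this system \emph{unreachable} if the states reachable from the origin do not span $\R^n$.
Measure a perturbation by the largest norm of the changes in $A_q$ and $b$.
For one mode and complex perturbations, the distance to unreachability can be estimated within a factor of two in polynomial time \cite{gu}.

\begin{corollary}
For two modes, real perturbations and any $c\in(0,1)$, it is NP-hard to approximate the distance to unreachability within a factor of $2^{n^{1-c}}$.
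\end{corollary}

\begin{proof}
Use the second part of Theorem~\ref{thm-gap} with $L=M^{\lceil2/c\rceil}$, and let $b$ be the unit vector of the block $\alpha_1$ of Appendix~\ref{app-compile}.
If the formula is satisfiable, the subspace constructed there contains $b$, so the distance is at most $2^{-L}$.
Otherwise, every system within distance $n^{-5}$ is irreducible and has a nonzero input vector, so it is not unreachable.
\end{proof}

\section{Conclusions}

We showed that, under rETH, exhaustive search is essentially the best way to identify an invariant subspace from polynomially many noisy trajectories.
The obstruction persists when the modes are observed and the experiments are adaptive.
Therefore, a general efficient method needs assumptions on the system, such as the prior knowledge that the subspace consists of fixed vectors.

Two questions remain open.
The first is the optimal total time when the number of samples is unrestricted.
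The second is whether the exponent $2$ persists at constant accuracy.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm-algo}}\label{app-algo}

\emph{Step 1: estimation.}
We use moments, as is common for mixtures of regressions \cite{chaganty}.
For a symmetric $B$ and $x$ uniform on the sphere,
\[
\mathbb{E}[(x^\top Bx)xx^\top]=\frac{2B+\trace(B)I}{n(n+2)}.
\]
Hence, the average over $i$ of the maps
\[
P\mapsto\tfrac n2\big(y_i^\top Py_i-\nu^2\trace(P)\big)\big((n+2)x_ix_i^\top-I\big)
\]
is an unbiased estimator of $\Phi$.
Each map has mean squared Hilbert--Schmidt norm $O(n^6)$.
Chebyshev's inequality and rounding give a $\delta$-estimate.

\emph{Step 2: exhaustive search.}
For a projector $\Pi$, let
\[
f(\Pi)=\trace(\Pi\Phi(I-\Pi))=\frac1Q\sum_q\|(I-\Pi)A_q\Pi\|_F^2 .
\]
Replacing $\Phi$ by $\hat\Phi$ changes $f$ by at most $n^2\delta\leq\epsilon^2/(4Q)$.
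Enumerate the non-trivial subspaces with a basis whose entries lie on a grid in $[-1,1]$ of mesh $(\epsilon/(nQ))^{O(1)}$.
One of them has $f\leq\epsilon^2/(2Q)$.
Thus, the minimizer of the estimate has $f\leq\epsilon^2/Q$, and its leak is at most $\epsilon$.

\emph{Step 3: Lyapunov method.}
Let $\kappa=(2Q/\epsilon^2)^n$.
It suffices to find $P\succ0$ with $\Phi(P)\preceq2P$ and condition number at least $\kappa$.
Indeed, two consecutive eigenvalues of $P$ then satisfy $\lambda_j/\lambda_{j+1}\leq\epsilon^2/(2Q)$.
If $\Pi$ projects onto the first $j$ eigenvectors and $x=\Pi x$ is a unit vector, then
\[
\lambda_{j+1}\|(I-\Pi)A_qx\|^2\leq x^\top A_q^\top PA_qx\leq2Q\lambda_j .
\]
This is a quantitative form of the kernel argument in \cite{bjw}; similar cuts at spectral gaps appear, e.g., in \cite{colbrook}.

The map $P\mapsto\hat\Phi(P)+2\delta\,\trace(P)I$ sends nonzero positive semi-definite matrices to positive definite ones.
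By the Perron--Frobenius theorem for cones \cite{berman}, it has a simple dominant eigenvalue $\rho$, with an eigenvector $P_0\succ0$ of trace $1$.
We have $\|\Phi(P_0)-\rho P_0\|\leq3\delta$ and $\rho\leq1+3n\delta\leq2$.
Let $\alpha=1/(2n\kappa)$, and recall that $\Phi(I)\preceq I$.
If $\lambda_{\min}(P_0)\leq\alpha$, then $P=P_0+\alpha I$ is as required, because $3\delta\leq\alpha$.

Otherwise, $\Phi(P_0)\preceq(\rho+3\delta/\alpha)P_0$, so the spectral radius of $\Phi$ is at most $\rho+3\delta/\alpha$.
The positive semi-definite matrices that vanish on a given invariant subspace form a $\Phi$-invariant cone.
Thus, $\Phi$ has a singular eigenvector $P_*\succeq0$ of trace $1$.
It belongs to the convex set
\[
\{P\succeq0:\trace(P)=1,\ \hat\Phi(P)\preceq\rho P+(10\delta/\alpha)I\},
\]
and $\|P_*-P_0\|\geq\alpha$.
By approximately maximizing and minimizing each entry over this set, we find an element $P_1$ with $\|P_1-P_0\|\geq\alpha/(2n)$.

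Let $t\in[0,1]$ be maximal such that $P_2=P_1-tP_0\succeq0$.
Then $P_2$ is singular.
Since $P_1-P_0=P_2-(1-t)P_0$, we have $\trace(P_2)=1-t\geq\alpha/(2n)$.
Also, $\Phi(P_2)\preceq\rho P_2+\omega I$ with $\omega=14\delta/\alpha$.
Hence, $P=P_2+\omega I$ satisfies $\Phi(P)\preceq2P$.
Its condition number is at least $\alpha^2/(28n^2\delta)$, which exceeds $\kappa$ if $\gamma_0$ is large enough.

We may take $\delta$ equal to its upper bound.
The convex set contains every $P\succeq0$ of trace $1$ with $\|P-P_*\|_F\leq\delta$, so the ellipsoid method applies.
All steps need only polynomially many digits, and starting with $\epsilon/2$ leaves room for rounding the output. \qed

\subsection{Proof of Theorem~\ref{thm-compile}}\label{app-compile}

\emph{Step 1: construction.}
The state space is a direct sum of \emph{blocks}, joined by matrices called \emph{links}.

For each node $v$, take copies $V_{v,0},\ldots,V_{v,L}$ of $V_v$.
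Link $V_{v,t}$ to $V_{v,t+1}$ by $(x,y)\mapsto(x/2,y)$, and link $V_{v,t+1}$ to $V_{v,t}$ by $(x,y)\mapsto(x,y/2)$.
For each arrow $T:V_u\to V_v$, take a copy $W_T$ of $V_v$, with links $T:V_{u,L}\to W_T$ and $I:W_T\to V_{v,L}$.
Call these blocks \emph{inner}, and let $e_1,\ldots,e_{n_0}$ be their coordinate vectors.

Add one-dimensional blocks $\alpha_i$ and $\beta_i$ for $i\leq n_0$, with the following links:
\begin{itemize}
\item the identity from $\alpha_i$ to $\alpha_j$, and from $\beta_i$ to $\beta_j$, for $i\neq j$;
\item $e_i^\top$ from the block of $e_i$ to $\alpha_i$, and $e_i$ from $\beta_i$ to that block;
\item $e_i$ from $\alpha_i$ to $V_{v,0}$, if $e_i$ is one of the first $r_v$ coordinate vectors of $V_{v,0}$;
\item $e_i^\top$ from $V_{v,0}$ to $\beta_i$, if $e_i$ is one of the last $s_v$.
\end{itemize}
Then $n=3n_0$ satisfies the stated bounds, and each ordered pair of blocks carries at most one link.
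Number the blocks, and let $A_1$ be multiplication by $j/n$ on the $j$th block.
Let $A_2$ be the block matrix of the links, divided by $n$.
Both have norm at most $1$.

\emph{Step 2: proof of item 1.}
Take the direct sum of $\graph(0)$ in $V_{v,0}$, of $\graph(2^{t-L}Z_v)$ in $V_{v,t}$ for $t\geq1$, of $\calU_v$ in $W_T$, and of all the $\alpha_i$.
This subspace is non-trivial and invariant under $A_1$.
The links between levels $0$ and $1$ leak at most $2^{-L}$, the links $T$ leak at most $\theta$, and the others do not leak.
A matrix with at most $n$ block rows and columns has norm at most $n$ times its largest block norm, so item 1 follows.

\emph{Step 3: proof of item 2.}
Let $\Pi$ be a non-trivial projector with leak $\Delta=\Delta(A)$.
Since $A_1$ is symmetric, $\|A_1\Pi-\Pi A_1\|\leq\Delta$.
Thus, the off-diagonal blocks of $\Pi$ have norm at most $n\Delta$.
Delete them, and round the eigenvalues of the result to $0$ or $1$.
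This gives a block-diagonal projector $\Pi'$ with $\|\Pi'-\Pi\|\leq2n^2\Delta<1$, so $\Pi'$ is non-trivial.
Its leak is at most $5n^2\Delta$.
Hence, each link leaks at most $\eta=5n^3\Delta$, and $n\eta^2<1$, $\eta<\frac12$.

The range of $\Pi'$ contains all of the $\alpha_i$ or none of them, and likewise for the $\beta_i$.
Suppose that it contains the $\beta_i$.
Then $\|(I-\Pi')e_i\|\leq\eta$ for all $i$.
On the inner blocks, $I-\Pi'$ has trace less than $1$, so it vanishes.
The $\alpha_i$ are then in the range too, and $\Pi'=I$, a contradiction.
Thus, the $\beta_i$ are outside the range.
If the $\alpha_i$ were outside too, then $\|\Pi'e_i\|\leq\eta$ for all $i$, and $\Pi'=0$.
Thus, the $\alpha_i$ are inside.

It follows that, on $V_{v,0}$, the first $r_v$ diagonal entries of $\Pi'$ are within $\eta^2$ of $1$, and the others are within $\eta^2$ of $0$.
Therefore, $\Pi'$ has rank $r_v$ on this block.
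The links between levels have singular values at least $\frac12>\eta$ and run in both directions, so the rank is $r_v$ on every $V_{v,t}$.
The subspaces at level $L$ form a $2\eta$-solution. \qed

\subsection{Proof of Theorem~\ref{thm-equation}}\label{app-equation}

Let $p$ be the least integer with $p^{2h}\geq3M$.
Let $\mathcal I=\{0,\ldots,p-1\}^h$, $\mathcal J=\{0,\ldots,2p-2\}^h$ and $\kappa=|\mathcal J|$, so that $\sqrt M\leq\kappa=O(\sqrt M)$.
We first build a system of equations in several unknown matrices.
A \emph{term} is a product of constant matrices and at most two unknowns.
In the error estimates, all entries of the unknowns are at most $R\geq1$ in absolute value, and all equations hold entrywise up to $\theta\leq1$.

\emph{Step 1: entrywise products.}
We express $W=X\circ Y$ for matrices indexed by $\mathcal I\times\mathcal I$.
For $\rho\in\{0,\ldots,hp^2\}$, $x,y\in\mathcal I$ and $u\in\mathcal J$, define the integers
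\begin{align*}
\Omega_\rho(x,y)&=\|x-y\|^2-\rho,\\
\Omega'_\rho(x,u)&=\|2x-u\|^2-\rho .
\end{align*}
Let $E_\rho$ be the indicator matrix of the zero entries of $\Omega'_\rho$.
Introduce unknowns $X_\rho\in\R^{\mathcal I\times\mathcal J}$, $Y_\rho\in\R^{\mathcal J\times\mathcal I}$ and $S_\rho,S'_\rho,S''_\rho\in\R^{\mathcal I\times\mathcal I}$, with the equations
\begin{equation}\label{eq-hadamard}
\begin{gathered}
\Omega'_\rho\circ X_\rho=0,\qquad(\Omega'_\rho)^\top\circ Y_\rho=0,\\
X-X_\rho E_\rho^\top=\Omega_\rho\circ S_\rho,\\
Y-E_\rho Y_\rho=\Omega_\rho\circ S'_\rho,\\
W-X_\rho Y_\rho=\Omega_\rho\circ S''_\rho .
\end{gathered}
\end{equation}
By expanding the squares, each entrywise product in \eqref{eq-hadamard} becomes a sum of $h+2$ terms, in which the unknown is multiplied on both sides by diagonal matrices.
In total, we have used $O(p^2)$ unknowns, equations and terms.

The parallelogram law gives
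\begin{multline*}
\|2x-u\|^2+\|2y-u\|^2\\=2\|x-y\|^2+2\|u-x-y\|^2 .
\end{multline*}
Hence, if $\|x-y\|^2=\rho$, then
\begin{equation}\label{eq-midpoint}
\Omega'_\rho(x,u)=\Omega'_\rho(y,u)=0\iff u=x+y .
\end{equation}

Suppose that $W=X\circ Y$.
Whenever $\|x-y\|^2=\rho$, set $X_\rho(x,x+y)=X(x,y)$ and $Y_\rho(x+y,y)=Y(x,y)$.
Set the other entries to zero.
The first two equations hold.
By \eqref{eq-midpoint}, the last three hold at the zero entries of $\Omega_\rho$.
At the other entries, they can be solved for $S_\rho$, $S'_\rho$ and $S''_\rho$.

Conversely, consider an approximate solution.
The entries of $X_\rho$ and $Y_\rho^\top$ outside the support of $E_\rho$ are at most $\theta$ in absolute value.
Fix $x,y$, and let $\rho=\|x-y\|^2$.
By \eqref{eq-midpoint}, $X(x,y)$ and $Y(x,y)$ are within $\kappa\theta$ of $X_\rho(x,x+y)$ and $Y_\rho(x+y,y)$, respectively.
Likewise, $W(x,y)$ is within $\kappa R\theta$ of the product of the latter two numbers.
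Thus, $W=X\circ Y$ holds entrywise up to $3\kappa R\theta$.

\emph{Step 2: permutations of entries.}
For a permutation $\pi$ of $\mathcal I\times\mathcal I=\{0,\ldots,p-1\}^{2h}$, let $X^\pi(z)=X(\pi(z))$.
Every permutation of a product of two finite sets is a composition of three permutations, which change only the first, the second and the first coordinate, respectively.
They can be found in polynomial time by edge-coloring a regular bipartite multigraph \cite{benes}.
By induction, $\pi$ is a composition of $4h-1$ permutations, each of which changes only one of the $2h$ coordinates.

Let $\pi_0$ be one of these factors, and let $\sigma_j$ add $j$ modulo $p$ to the coordinate that it changes.
Let $N_j$ be the indicator matrix of $\{z:\pi_0(z)=\sigma_j(z)\}$.
Then
\[
X^{\pi_0}=\sum_{j=0}^{p-1}N_j\circ X^{\sigma_j}.
\]
Each $X^{\sigma_j}$ is a single term, since it is $X$ with its rows or columns permuted.
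Hence, $X^\pi$ can be expressed by $O(p)$ uses of Step 1.
Permutations do not amplify entrywise errors, so the total error is $O(p\kappa R\theta)$.

\emph{Step 3: the formula.}
Assign distinct positions in $\mathcal I\times\mathcal I$ to the $3M$ occurrences of literals.
Let $T(z)\in\{-1,1\}$ be the value that makes the literal at $z$ true, and let $T(z)=0$ at unused positions.
Let $\pi$ permute cyclically the occurrences of each variable, and let $\psi$ permute cyclically the three positions of each clause.
Both fix the unused positions.
Using Steps 1 and 2, impose
\begin{equation}\label{eq-sat}
V=V^\pi,\quad Y=V-T,\quad Y\circ Y^\psi\circ Y^{\psi^2}=0 .
\end{equation}
A satisfying assignment gives an exact solution, with $V=0$ at unused positions.
All of its entries, including the auxiliary ones, are $O(\kappa)$.

In an approximate solution, \eqref{eq-sat} holds entrywise up to $\theta'=O(p\kappa R^3\theta)$.
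Suppose that $\theta'\leq1/(100M)$.
Then $V$ varies by at most $0.03$ over the occurrences of a variable.
Also, each clause has a position with $|V-T|<\frac12$.
Thus, the signs of $V$ at the first occurrence of each variable satisfy the formula.
If the formula is unsatisfiable and $M$ is large, it follows that $\theta\geq(MR)^{-3}$.

\emph{Step 4: a single equation.}
There are $O(p^3)$ unknowns, equations and terms, all of size at most $\kappa\times\kappa$.
Read the unknowns from distinct diagonal blocks of one matrix $X$, and place the equations in distinct diagonal blocks of $F(X)$, padding with zeros.
This gives \eqref{eq-F}, with $\kappa\leq k=O(p^3\kappa)$ and $w=O(p^3)$.
Hence, $kw=O(M^{1/2+3/h})$.

For large $M$, the coefficients and the exact solution above have norm at most $M^3$.
Replace $X$ by $M^4X$, move scalar factors from $C_i,D_i$ to $B_i,B_i'$, and divide $F$ by a fixed power of $M$.
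This gives the stated normalization, with an absolute exponent $\gamma_1$. \qed

\subsection{Proof of Theorem~\ref{thm-graph}}\label{app-graph}

The diagram applies two tests to $\calU_\star$.
The first ensures that if $\calU_\star$ has one nearly vertical direction, then it has $\Omega(k)$ of them.
The second ensures that it does not have that many.

Let $m=2k$ and $d=800\ell$.
Let $\Gamma^0\in\R^{k\times24m}$ consist of the block $[\,0\ \ I_k\,]\in\R^{k\times m}$ followed by zeros.

\begin{lemma}\label{lem-random}
There are an absolute constant $\tau\in(0,1)$ and a constant $\tau'=\tau'(\ell)\in(0,1)$ with the following property.
One can sample in polynomial time rational matrices $\Gamma\in\R^{k\times24m}$ and $\Lambda\in\R^{dm\times dm}$ such that, with probability $1-o(1)$, $\|2\Gamma-\Gamma^0\|\leq\frac15$, $\|\Lambda\|\leq1$, and for all $j\geq1$ and all isometries $G,H\in\R^{m\times j}$:
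\begin{enumerate}
\item[(a)] if $j\leq k/48$, then $\Gamma(I_{24}\otimes G)$ has fewer than $8j$ singular values in $[0,\tau]$;
\item[(b)] $(I_d\otimes H)^\top\Lambda(I_d\otimes G)$ has fewer than $2m$ singular values in $[0,\tau']$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\Xi,\Xi'$ standard Gaussian matrices, let
\[
\Gamma=\frac{\Gamma^0}2+\frac{\Xi}{40\sqrt{24m}},\qquad\Lambda=\frac{\Xi'}{4\sqrt{dm}} .
\]
With probability $1-o(1)$, $\|\Xi\|\leq3\sqrt{24m}$ and $\|\Xi'\|\leq3\sqrt{dm}$.
This gives the norm bounds with room to spare.

Fix $j$.
Let $\Psi\in\R^{a\times b}$ be the matrix in (a) or (b), and let $r=8j$ or $r=2m$, respectively.
We may assume that $r\leq b$.
For fixed $G,H$ and a fixed isometry $V\in\R^{b\times r}$, the entries of $\Psi V$ are independent Gaussians with variance $\Omega(1/a)$.
The event $\|\Psi V\|\leq4t$ implies $\|\Psi V\|_F\leq4t\sqrt r$.
Multiplying the maximal density by the volume of this ball bounds its probability by $(Kt)^{ar}$.
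Here and below, $K$ denotes constants that are absolute in case (a) and depend only on $d$ in case (b).

In the spectral norm, the $m\times j$ isometries have a $t$-net of size $(3/t)^{mj}$, by comparison of volumes.
The rank-$r$ projectors of $\R^b$ have a $t$-net of size $(K/t)^{r(b-r)}$ \cite{szarek}.
If the norm bounds hold and some $\Psi$ has $r$ singular values in $[0,t]$, then $\|\Psi V\|\leq4t$ at some point of the product of these nets.
Let $e=mj$ in case (a) and $e=2mj$ in case (b).
The union bound gives a probability of at most
\[
K^{ar}\,t^{\,r(a-b+r)-e}.
\]
In case (a), $ar=8kj$ and $b\leq k/2$, so the exponent of $t$ is at least $2kj$.
In case (b), $ar\leq2dm^2$ and $a=b$, so it is at least $2m^2$.
In each case, a small constant $t$ makes the sum over $j$ tend to zero.
Finally, round the entries to precision $k^{-2}$.
This changes norms and singular values by $O(1/k)$, so we can take $\tau$ and $\tau'$ to be half of the respective values of $t$.
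\end{proof}

From now on, assume that the conclusions of the lemma hold.

\emph{Step 1: construction.}
Write $\Gamma=[\Gamma_1,\ldots,\Gamma_{24}]$ with $\Gamma_i\in\R^{k\times m}$.
The \emph{first test node} has type $(k,24m)$, and its vectors are written $(x,y)$ with $y=(y_1,\ldots,y_{24})$.
It has the arrows $(x,y)\mapsto(\Gamma_i^\top x,y_i)$ to $\star$, and the arrow $(x,y)\mapsto\Gamma y$ to a zero node.

The \emph{second test node} has type $(dm,(\ell-1)dm)$, and its vectors are written $(x_0,\ldots,x_{\ell-1})$ with $x_i\in(\R^m)^d$.
Put $x_\ell=0$, $u_0=x_0$, and $u_i=\Lambda x_i$ for $i\geq1$.
For each $i<\ell$, this node has $d$ arrows to $\star$, which return the $d$ pairs of corresponding components of $(u_i,x_{i+1})$.
All arrows have norm at most $1$, and the size is $O(k)$.

\emph{Step 2: proof of item 1.}
For $Z=\diag(X,W)$, we have
\[
4\Gamma(I_{24}\otimes Z)\Gamma^\top=W+\mathcal E(Z),
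\]
where $\mathcal E$ is linear and $\|\mathcal E(Z)\|\leq(\frac25+\frac1{25})\|Z\|\leq\frac12\|Z\|$.
Thus, $W\mapsto-\mathcal E(\diag(X,W))$ is a contraction of the ball $\|W\|\leq\|X\|$.
Let $W$ be its fixed point, and let $\calU_\star=\graph(Z)$.

At the first test node, take the subspace given by $y_i=Z\Gamma_i^\top x$.
None of its arrows leaks.
At the second, take $x_{i+1}=(I_d\otimes Z)u_i$ for $i\leq\ell-2$.
Only the arrows with $i=\ell-1$ leak, and by at most $\|X\|^\ell$.
Both subspaces are graphs of matrices of norm at most $1$.

\emph{Step 3: principal angles.}
Consider now a $\theta$-solution, with $\theta=k^{-\gamma_2}$ and $k$ large.
Apply the cosine--sine decomposition to an orthonormal basis of $\calU_\star^\perp$.
This gives orthogonal matrices $G,H\in\R^{m\times m}$ and numbers $0\leq c_1\leq\ldots\leq c_m\leq1$ such that the distance from $(u,y)$ to $\calU_\star$ equals
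\[
\Big\|\diag\Big(\sqrt{1-c_i^2}\Big)H^\top u-\diag(c_i)G^\top y\Big\| .
\]
If $c_1>0$, then $\calU_\star=\graph(Z)$ with $\|Z\|\leq1/c_1$.
Thus, we must bound $c_1$ from below.

Let $G_j$ and $H_j$ be the Kronecker products of an identity matrix with the first $j$ columns of $G$ and $H$.
The identity has size $24$ or $d$, according to the test.
Suppose that all pairs of corresponding components of $(u,y)$ are within $\theta$ of $\calU_\star$.
The distance formula gives
\begin{align}
\|H_j^\top u\|&\leq2c_j\|y\|+O(\theta)&&\text{if }c_j\leq\tfrac12,\label{eq-angle1}\\
c_{j+1}\|y-G_jG_j^\top y\|&\leq\|u\|+O(\theta)&&\text{if }j<m.\label{eq-angle2}
\end{align}

\emph{Step 4: the first test.}
All constants in this step are absolute.
We claim that, for a large enough $K_0\geq2$,
\begin{equation}\label{eq-doubling}
c_{2j}\leq K_0(c_j+\theta)\quad\text{whenever }2j\leq k/48 .
\end{equation}
Suppose that this fails for some $j$.
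Then $c_j+\theta<1/K_0$.
By (a), there is a subspace of $\R^k$ of dimension $16j$ on which $\|H_j^\top\Gamma^\top x\|\geq\tau\|x\|$.
Requiring $x$ to lie in it imposes $k-16j$ linear conditions.
Hence, the subspace at the first test node contains a subspace $\mathcal S$ of dimension $16j$ on which they hold.

Let $(x,y)\in\mathcal S$ be a unit vector, and let $z=G_{2j}^\top y$.
By \eqref{eq-angle1} with $u=\Gamma^\top x$, $\|x\|=O(c_j+\theta)$.
By \eqref{eq-angle2},
\[
\|y-G_{2j}z\|=O\big((c_j+\theta)/c_{2j}\big)=O(1/K_0).
\]
The zero node gives $\|\Gamma y\|\leq\theta$.
For large $K_0$, we conclude that $\|z\|\geq\frac12$ and $\|\Gamma G_{2j}z\|\leq\tau/2$.
Thus, $(x,y)\mapsto z$ is injective on $\mathcal S$, and $\Gamma G_{2j}$ has at least $16j$ singular values in $[0,\tau]$.
This contradicts (a) for $2j$, and proves \eqref{eq-doubling}.

Let $j_0$ be the largest power of two not exceeding $k/48$, so that $j_0\geq m/192$.
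Iterating \eqref{eq-doubling} gives
\begin{equation}\label{eq-spread}
c_{j_0}\leq k^{\log_2(K_0+1)}(c_1+\theta).
\end{equation}

\emph{Step 5: the second test.}
Let $K_1=16/\tau'^2$, $J=400\ell$ and $t_0=\frac12K_1^{-J}$.
We claim that $c_{j_0}>t_0$.

Suppose not.
Count the $c_i$ that do not exceed each of the thresholds $t_0,K_1t_0,\ldots,K_1^Jt_0$.
The counts lie in $[j_0,m]$.
Thus, there are two consecutive thresholds $t$ and $K_1t$ whose counts $j\leq j'$ satisfy
\[
j'-j\leq m/J\leq j_0/(2\ell).
\]
We have $c_j\leq t\leq\frac12$, and either $j'=m$ or $c_{j'+1}>K_1t$.

By (b), the range of $G_j$ contains a subspace $\mathcal Y$ of dimension $dj-2m$ on which $\|H_j^\top\Lambda z\|\geq\tau'\|z\|$.
Impose the following linear conditions on the subspace at the second test node: $x_0$ lies in the range of $H_j$, and $G_{j'}G_{j'}^\top x_i\in\mathcal Y$ for $1\leq i<\ell$.
Their number is at most
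\begin{multline*}
d(m-j)+\ell\big(d(j'-j)+2m\big)\\
\leq dm-dj_0/2+2\ell m<dm .
\end{multline*}
Hence, some unit vector of that subspace satisfies them all.
We show by induction that it satisfies
\begin{equation}\label{eq-cone}
\|x_i\|\leq(4t/\tau')\|x_{i+1}\|+O(\theta),\quad0\leq i<\ell .
\end{equation}
For $i=0$, this follows from \eqref{eq-angle1}.
For $i\geq1$, let $x_i^\perp=x_i-G_{j'}G_{j'}^\top x_i$, which vanishes if $j'=m$.
Otherwise, \eqref{eq-angle2} and the induction hypothesis give
\[
\|x_i^\perp\|\leq\frac{\|x_{i-1}\|+O(\theta)}{K_1t}\leq\frac{\tau'}4\|x_i\|+O(\theta),
\]
where we used that $t\geq t_0$ is bounded below in terms of $\ell$.
By \eqref{eq-angle1} and the choice of $\mathcal Y$,
\begin{align*}
2t\|x_{i+1}\|+O(\theta)&\geq\|H_j^\top\Lambda x_i\|\\
&\geq\tau'\|x_i\|-2\|x_i^\perp\|\\
&\geq\tfrac12\tau'\|x_i\|-O(\theta).
\end{align*}
This proves \eqref{eq-cone}.
Since $x_\ell=0$, all the $x_i$ are $O(\theta)$.
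For large $k$, this is impossible for a unit vector, and the claim follows.

Together with \eqref{eq-spread}, the claim gives $c_1+\theta>t_0k^{-\log_2(K_0+1)}$.
Take $\gamma_2=\log_2(K_0+1)+1$, which is absolute.
Then $c_1\geq k^{-\gamma_2}$ as soon as $k\geq2/t_0$, which proves item 2. \qed

\subsection{Proof of Theorem~\ref{thm-gap}}\label{app-gap}

Item 2 follows from Proposition~\ref{pro-linear} and Theorem~\ref{thm-compile}.
Indeed, if $\Delta(A)\leq n^{-5}$ and $n$ is large, then the diagram has a $10n^{-2}$-solution, and $10n^{-2}\leq\theta_0$.

For item 1, take $F$ from Theorem~\ref{thm-equation}, and note that $kw\leq M$ for large $M$.
Take the diagram of Theorem~\ref{thm-graph} for the same $k$, and assume that its conclusions hold.
Let $\iota:\R^k\to\R^{2k}$ be the inclusion of the first $k$ coordinates.
Add a node of type $(k,4wk)$, with vectors $(x,y_1,\ldots,y_w,y'_1,\ldots,y'_w)$, where $y_i,y_i'\in\R^{2k}$.
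Give it $2w$ arrows to $\star$, which return
\[
(\iota C_ix,\;y_i)\quad\text{and}\quad(\iota D_i\iota^\top y_i,\;y'_i),
\]
and an arrow to a zero node, which returns
\[
F_0x+\sum_{i=1}^w\big(B_i\iota^\top y_i+B'_i\iota^\top y'_i\big).
\]
The resulting diagram has size $O(kw)$.
Apply Theorem~\ref{thm-compile} with $L=\lceil\ell\log_2M\rceil$.
The dimension is as stated, and $n\leq M$ for large $M$.

Suppose that the formula is satisfiable.
Take $X$ with $F(X)=0$ and $\|X\|\leq1/M$, and the solution of Theorem~\ref{thm-graph} with $Z=\diag(X,W)$.
Extend it to the new node by $y_i=Z\iota C_ix$ and $y_i'=Z\iota D_i\iota^\top y_i$.
This is the graph of a matrix of norm at most $\sqrt{2w}/M\leq1$, and the new arrows do not leak.
Hence, $\Delta(A)\leq M^{-\ell}\leq n^{-\ell}$.

Suppose that the formula is unsatisfiable.
Let $R=k^{\gamma_2}$, and consider a $\theta$-solution with $\theta\leq1/(12wR^2)$.
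By Theorem~\ref{thm-graph}, $\calU_\star=\graph(Z)$ with $\|Z\|\leq R$.
Let $X=\iota^\top Z\iota$.
Every unit vector of the subspace at the new node satisfies
\begin{align*}
\|y_i-Z\iota C_ix\|&\leq2R\theta,\\
\|y_i'-Z\iota D_iXC_ix\|&\leq4R^2\theta .
\end{align*}
It follows that $1\leq3wR^2\|x\|+6wR^2\theta$, so $\|x\|\geq1/(6wR^2)$.
Since this subspace has dimension $k$, its projection onto the $x$-coordinates is bijective.
The zero node gives $\|F(X)x\|\leq5R^2\theta$ for the same unit vectors.
Therefore,
\[
30wR^4\theta\geq\|F(X)\|\geq(M(1+R))^{-\gamma_1}.
\]
Since $k,w\leq M\leq n^2$, there is an absolute constant $\gamma_4\geq1$ such that the diagram has no $n^{-\gamma_4}$-solution.
By Theorem~\ref{thm-compile}, $\Delta(A)>n^{-\gamma_4-4}$ for large $n$, and we take $\gamma_3=\gamma_4+4$. \qed

\begin{thebibliography}{99}

\bibitem{kenanian} J.~Kenanian, A.~Balkan, R.~M. Jungers, and P.~Tabuada, ``Data driven stability analysis of black-box switched linear systems,'' \emph{Automatica}, vol.~109, 2019.

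\bibitem{vuille} A.~Vuille, G.~O. Berger, and R.~M. Jungers, ``Direct vs.\ indirect data-driven control: Case-study of switched systems stability,'' arXiv:2608.20207, 2026.

\bibitem{bjw} G.~O. Berger, R.~M. Jungers, and Z.~Wang, ``Data-driven invariant subspace identification for black-box switched linear systems,'' arXiv:2209.05320, 2022.

\bibitem{friedl} K.~Friedl and L.~R\'onyai, ``Polynomial time solutions of some problems in computational algebra,'' in \emph{Proc.\ STOC}, 1985.

\bibitem{eberly} W.~Eberly, ``Decompositions of algebras over $\mathbb R$ and $\mathbb C$,'' \emph{Computational Complexity}, vol.~1, 1991.

\bibitem{hastings} M.~B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Physical Review A}, vol.~76, 2007.

\bibitem{gu} M.~Gu, ``New methods for estimating the distance to uncontrollability,'' \emph{SIAM J.\ Matrix Anal.\ Appl.}, vol.~21, 2000.

\bibitem{daniely} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz, ``More data speeds up training time in learning halfspaces over sparse vectors,'' in \emph{Proc.\ NIPS}, 2013.

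\bibitem{reineke} M.~Reineke, ``Every projective variety is a quiver Grassmannian,'' arXiv:1204.5730, 2012.

\bibitem{behrend} F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~32, 1946.

\bibitem{rs} I.~Z. Ruzsa and E.~Szemer\'edi, ``Triple systems with no six points carrying three triangles,'' in \emph{Combinatorics (Keszthely, 1976)}, 1978.

\bibitem{ams} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc.\ STOC}, 2012.

\bibitem{benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{strassen} V.~Strassen, ``Relative bilinear complexity and matrix multiplication,'' \emph{J.\ Reine Angew.\ Math.}, vol.~375/376, 1987.

\bibitem{forbes} M.~A. Forbes and V.~Guruswami, ``Dimension expanders via rank condensers,'' in \emph{Proc.\ APPROX/RANDOM}, 2015.

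\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J.\ Comput.\ Syst.\ Sci.}, vol.~63, 2001.

\bibitem{chaganty} A.~T. Chaganty and P.~Liang, ``Spectral experts for estimating mixtures of linear regressions,'' in \emph{Proc.\ ICML}, 2013.

\bibitem{colbrook} M.~J. Colbrook and G.~Stepaniants, ``Numerical linear algebra, explained: Twenty problem resolutions,'' arXiv:2611.40370, 2026.

\bibitem{berman} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{szarek} S.~J. Szarek, ``Nets of Grassmann manifold and orthogonal group,'' in \emph{Proc.\ Research Workshop on Banach Space Theory (Iowa City, 1981)}, 1982.

\end{thebibliography}

\end{document}
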